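# A full-step path-following interior-point algorithm for non-monotone semidefinite linear complementarity problems with bounded handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achache and Tabchouche solve monotone semidefinite linear complementarity problems in $O(\sqrt n\log(n/\varepsilon))$ iterations. We replace monotonicity by a spectral $P_*(\kappa)$ condition, of which it is the case $\kappa=0$. The condition holds with finite $\kappa$ for every linear transformation whose solutions are unique and remain unique under small perturbations. Given $\kappa$ and the same kind of well-centered, strictly feasible starting point, our algorithm needs
$$O\Big(\big(\sqrt{n(1+\kappa)}+n^{1/3}(1+\kappa)^{2/3}\big)\log^2(2+\min\{n,\kappa\})\,\log\frac n\varepsilon\Big)$$
iterations in exact arithmetic. Each iteration solves one linear system and uses no line search. For $\kappa\ge n^4$, a variant needs $O(n\sqrt\kappa\log(2\kappa)\log(n/\varepsilon))$ iterations. This variant requires a smaller constant starting threshold, and each of its iterations also solves a convex problem in $n$ variables exactly.

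## 1. Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal pattern. For a linear map $L:\mathcal S\to\mathcal S$ and $Q\in\mathcal S$, the semidefinite linear complementarity problem (SDLCP) asks for $X,Y\in\mathcal S$ with
$$X,Y\succeq0,\qquad Y=L(X)+Q,\qquad X\bullet Y=0. \tag{1}$$
A single block gives the usual SDLCP, and blocks of order one give the linear complementarity problem (LCP). A feasible pair with $X\bullet Y\le\varepsilon$ is called an $\varepsilon$-solution.

Interior-point methods (IPMs) for monotone SDLCPs go back to Kojima, Shindoh and Hara [8]. Achache and Tabchouche [1] proved that $O(\sqrt n\log(n/\varepsilon))$ full Nesterov–Todd (NT) steps give an $\varepsilon$-solution. Gowda, Song and Ravindran [4, 5] studied uniqueness without monotonicity, including scaling-invariant $P$-properties.

For LCPs, Kojima et al. [7] introduced the non-monotone class $P_*(\kappa)$, whose parameter is called the handicap. The classical iteration bound for this class is $O((1+\kappa)\sqrt n\log(n/\varepsilon))$. Luo and Xiu [9] and Wang and Lesaja [13] treated the Cartesian $P_*(\kappa)$ class over symmetric cones, again with linear dependence on $\kappa$. For a single block, however, that class contains only monotone maps. Recently, Ma, Végh and Vladu [10] reduced the factor $(1+\kappa)\sqrt n$ to
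$$\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}$$
for LCPs. Their proof attaches weights to individual coordinates.

In this paper, we define a handicap through the eigenvalues of $XL(X)$. The resulting class contains the Cartesian class, and it contains non-monotone maps even for a single block. Under the assumptions stated in the abstract, we obtain the following bounds, in which logarithmic factors are omitted.

| Handicap | Iterations | Result |
|---|---|---|
| $0\le\kappa\le n$ | $\sqrt{n(1+\kappa)}$ | Theorem 1 |
| $n\le\kappa\le n^4$ | $n^{1/3}\kappa^{2/3}$ | Theorem 1 |
| $\kappa\ge n^4$ | $n\sqrt\kappa$ | Theorem 2 |

At $\kappa=0$ we recover the order proved in [1]; we do not improve it for monotone maps. To our knowledge, these are the first bounds sublinear in the handicap for semidefinite problems. Up to logarithms, they also improve the bound of [10] on its own, smaller class. We keep the NT scaling [11] but replace the NT direction by a regularized one.

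Section 2 describes the class and the algorithm. Sections 3 and 4 prove the two iteration bounds. Section 5 shows how large the class is, and Section 6 concludes.

We write $X\bullet Y=\operatorname{Tr}(X^TY)$, and $\|\cdot\|$ is the Frobenius norm. The group of invertible matrices with the given block pattern is $\mathcal G$. All constants hidden by $O(\cdot)$ are absolute. In particular, they do not depend on the two constants $M$ and $c$ introduced below.

## 2. A full-step feasible IPM

### 2.1. The spectral handicap

For $X\in\mathcal S$, let $\lambda_1,\dots,\lambda_n\in\mathbb C$ be the eigenvalues of $XL(X)$, and put
$$\nu(X)=2\sum_i\big(|\lambda_i|+\operatorname{Re}\lambda_i\big).$$

**Definition.** The map $L$ is *spectral $P_*(\kappa)$*, where $\kappa\ge0$, if
$$X\bullet L(X)+\kappa\,\nu(X)\ge0\qquad\text{for all }X\in\mathcal S.$$

For $\kappa=0$ this is monotonicity. The $j$th block contributes at least $4\max\{X_j\bullet L(X)_j,0\}$ to $\nu(X)$, with equality for blocks of order one. Hence every Cartesian $P_*(\kappa)$ map is spectral $P_*(\kappa)$, and for LCPs the definition is the usual one.

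Throughout, $K=\sqrt{1+4\kappa}$. The next lemma is a matrix counterpart of the norm characterization in [10, Theorem 1.1]. Its proof uses the minimal-vector argument of Kempf and Ness [6].

**Lemma 1.** *For $X\in\mathcal S$ and $G\in\mathcal G$, put $U=G^{-1}XG^{-T}$ and $W=G^TL(X)G$. Then $\inf_G\|U+W\|^2=\nu(X)$. Consequently, $L$ is spectral $P_*(\kappa)$ if and only if*
$$\|U-W\|\le K\|U+W\|\qquad\text{for all }X\text{ and }G. \tag{2}$$

*Proof.* The matrix $UW$ is similar to $XL(X)$. Weyl's inequality [2] and the Cauchy–Schwarz inequality give $\sum|\lambda_i|\le\|U\|\|W\|$. Thus $\|U+W\|^2\ge\nu(X)$.

Let $(U_0,W_0)$ minimize $\|U\|^2+\|W\|^2$ on the closure of the $\mathcal G$-orbit. This closure is invariant, and the spectrum of $UW$ is constant on it. Differentiating along $G=e^{tS}$, $S\in\mathcal S$, gives $U_0^2=W_0^2$. Hence
$$(U_0W_0)(U_0W_0)^T=U_0^4=(U_0W_0)^T(U_0W_0).$$
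So $U_0W_0$ is normal and $\sum|\lambda_i|=\|U_0\|^2=\|W_0\|^2$. This proves the formula for the infimum. The equivalence follows from $\|U-W\|^2=\|U+W\|^2-4X\bullet L(X)$. ∎

Until Section 5, we assume that $L$ is spectral $P_*(\kappa)$.

### 2.2. The search directions

Let $(X,Y)$ be strictly feasible and let $\mu>0$. The NT scaling gives $G\in\mathcal G$ with
$$G^{-1}XG^{-T}=G^TYG=\sqrt\mu\,V,\qquad V=\operatorname{Diag}(v_1,\dots,v_n)\succ0.$$
The numbers $v_i^2$ are the eigenvalues of $XY/\mu$. The proximity measure of [1] is $\delta(X,Y;\mu)=\frac12\|V^{-1}-V\|$.

For $\Delta X\in\mathcal S$ and $\Delta Y=L(\Delta X)$, put
$$D_X=\frac{G^{-1}\Delta XG^{-T}}{\sqrt\mu},\quad D_Y=\frac{G^T\Delta YG}{\sqrt\mu},\quad A=\frac{D_X-D_Y}2,\quad B=\frac{D_X+D_Y}2.$$
The pairs $(A,B)$ so obtained form a linear space $\mathcal D$ of dimension $\dim\mathcal S$. After a full step, the scaled pair is $(V+B+A,\,V+B-A)$. We denote its NT-scaled matrix, for the same $\mu$, by $V_+$.

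The algorithm uses a continuous proximity function $\Psi$ of the eigenvalues of $V$, its (sub)gradient $\nabla$ at $V$, and a positive definite quadratic form $E$ depending on $V$. The direction solves
$$\min\{\nabla\bullet B:\ (A,B)\in\mathcal D,\ E(A,B)\le\sigma\}. \tag{3}$$
To compute it, minimize $\nabla\bullet B+\frac12E(A,B)$ over $\mathcal D$, and rescale a nonzero minimizer so that $E=\sigma$. This requires one positive definite linear system of order $\dim\mathcal S$. The cost is $O(n^6)$ operations, as for a dense NT system.

### 2.3. The generic algorithm

> **Input:** an accuracy $\varepsilon$; parameters $\tau,\sigma,\theta$; a strictly feasible pair $(X^0,Y^0)$ and $\mu_0>0$ with $\Psi\le\tau$.
>
> Set $(X,Y,\mu):=(X^0,Y^0,\mu_0)$.
>
> **While** $X\bullet Y>\varepsilon$:
> 1. Solve (3) and recover $(\Delta X,\Delta Y)$.
> 2. Set $X:=X+\Delta X$ and $Y:=Y+\Delta Y$.
> 3. Set $\mu:=(1-\theta)\mu$.

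*Figure 1: Algorithm 2.3.*

The default parameters involve a small absolute constant $c>0$:
$$\zeta=\min\{K,\sqrt n\},\qquad q=1+\lfloor\log_4\zeta\rfloor,\qquad \eta=c\,q^{-3/2}(\zeta/K)^{1/3},$$
$$\tau=\frac{16^q}{q^3},\qquad \sigma=q^3\eta^4,\qquad \theta=\frac{\sigma}{2\tau+2\sqrt{qn\tau}}.$$
They satisfy
$$q^3\eta^2\le c^2,\qquad \sigma=\frac{c^3\eta\zeta}{q^{3/2}K},\qquad \zeta\le q^{3/2}\sqrt\tau\le4\zeta,\qquad 16\le\tau\le16n. \tag{4}$$

The default proximity function is a kernel function of the type studied in [12]:
$$\Psi(V)=\sum_i\psi(v_i),\qquad \psi(v)=v^2-1+\frac{v^{-2q}-1}{q},\qquad \nabla=2V-2V^{-2q-1}.$$
For $Z\in\mathcal S$, write
$$Z^\flat=V^{-1/2}ZV^{-1/2},\qquad |Z|_*=\|V^{-q}Z^\flat\|,\qquad N(Z)^2=\|Z\|^2+|Z|_*^2.$$
Finally, put
$$h_{ij}=\frac{\psi'(v_i)+\psi'(v_j)}{2(v_i+v_j)},\qquad H(A)=\sum_{i,j}|h_{ij}|A_{ij}^2.$$
The default quadratic form is
$$E(A,B)=H(A)+qN(B)^2+q^3\eta^2\|A\|^2.$$

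## 3. Complexity analysis

### 3.1. Two general lemmas

The first lemma lists what has to be checked for any choice of $\Psi$ and $E$.

**Lemma 2.** *Let $C_1\ge0$, $M=4(C_1+1)$ and $M\sigma\le2\tau$. Suppose that the following hold whenever $\Psi(V)\le\tau$.*

*(a) Every $(A,B)\in\mathcal D$ with $E(A,B)\le\sigma$ gives a strictly feasible step, and*
$$\Psi(V_+)\le\Psi(V)+\nabla\bullet B+C_1\sigma.$$

*(b) If $\Psi(V)\ge\tau/2$, there are $(A,B)\in\mathcal D$ and numbers $H\ge0$, $\gamma\ge M\sigma$ such that*
$$E(A,B)\le H+\frac{\gamma+H}M,\qquad -\nabla\bullet B\ge\gamma+MH-\frac{\gamma+H}M.$$

*(c) If $\Psi(V)\le\tau-\sigma$, then $\Psi(V/\sqrt{1-\theta})\le\tau$.*

*Then all iterates of Algorithm 2.3 are strictly feasible and satisfy $\Psi\le\tau$.*

*Proof.* Suppose first that $\Psi(V)\ge\tau/2$, and put $\Theta=H+\gamma/M\ge\sigma$. The pair in (b) has $E\le2\Theta$ and $-\nabla\bullet B\ge M\Theta/2$. Multiplying it by $\sigma/(2\Theta)$ gives a feasible point of (3) with value at most $-M\sigma/4$. By (a), $\Psi(V_+)\le\tau-\sigma$.

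If $\Psi(V)<\tau/2$, the value of (3) is still nonpositive, so $\Psi(V_+)\le\tau/2+C_1\sigma\le\tau-\sigma$. In both cases, (c) completes the induction. ∎

By (2), $A$ may be $K$ times larger than $B$. Its second-order effect on centrality causes the linear dependence on $\kappa$ in the usual analysis. The next lemma offsets this effect by using (2) in a slightly tilted scaling, where the tilt depends on the direction itself. The algorithm never computes this direction; it serves only to verify (b).

**Lemma 3.** *Let $R\in\mathcal S$ with $4K\|R\|\le\eta$, and let $m_{ij}=m_{ji}$ satisfy $\eta\max|m_{ij}|\le1/4$. There is $(A,B)\in\mathcal D$ with $\|A\|\le\eta$ such that $S=(m_{ij}A_{ij})$ and $C=B-R$ satisfy*
$$C+SCS=SA+AS. \tag{5}$$

*Proof.* Fix any $S\in\mathcal S$ with $\|S\|\le1/4$. Consider the linear map $\mathcal D\to\mathcal S$ given by
$$(A,B)\mapsto R'=B+SBS-SA-AS.$$
Let $\Gamma=(I+S)^{1/2}(I-S)^{-1/2}$ and $\Omega=(I-S^2)^{1/2}$. Then
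$$2R'=(I-S)D_X(I-S)+(I+S)D_Y(I+S)=\Omega\big(\Gamma^{-1}D_X\Gamma^{-1}+\Gamma D_Y\Gamma\big)\Omega.$$
Apply (2) with $G\Gamma$. The squared spectral norms of $\Gamma^{\pm1}$ and $\Omega^{-1}$ are at most $5/3$ and $16/15$, so
$$\|D_X\|,\ \|D_Y\|\le\tfrac{32}9K\|R'\|.$$
The map is therefore bijective. The preimage $(A(S),B(S))$ of $R+SRS$ is continuous in $S$, and
$$\|A(S)\|\le\tfrac{32}{9}\cdot\tfrac{17}{16}K\|R\|\le\eta.$$
Thus $S\mapsto(m_{ij}A(S)_{ij})$ maps the ball $\|S\|\le1/4$ continuously into itself. Brouwer's theorem gives a fixed point, at which (5) holds. ∎

### 3.2. Feasibility and effect of the full step

For the rest of this section we use the defaults. If $\Psi(V)\le\tau$, then $v_i^{-2q}\le q(\tau+1)+1\le25^q$ and $\sum v_i^2\le2n+\tau$. Hence
$$v_i\ge\tfrac15,\qquad \|Z^\flat\|\le5\|Z\|,\qquad X\bullet Y\le18n\mu. \tag{6}$$
For $v_i\le v_j$ we have
$$\frac{v_i^{-2q}+v_j^{-2q}}{2v_iv_j}\le\frac{2v_i^{-2q-1}}{v_i+v_j}\le2(1-h_{ij}).$$
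Multiplying by $A_{ij}^2$ and summing gives
$$N(A)^2\le3\|A\|^2+2H(A). \tag{7}$$

**Lemma 4.** *If $c\le1/40$, condition (a) holds with an absolute constant $C_1$.*

*Proof.* From $E\le\sigma$ we get $\|A\|\le\eta$ and $\|B\|\le q\eta^2$. So $a=q\|A\|$ and $b=q\|B\|$ are at most $1/40$, and $V+B\pm A\succ0$. Moreover,
$$\Psi(V_+)=\|V+B\|^2-\|A\|^2-n-\frac nq+\frac1q\operatorname{Tr}\Big[\big(V^{-1}(I+D_X^\flat)^{-1}V^{-1}(I+D_Y^\flat)^{-1}\big)^q\Big].$$
This function is even in $A$, and its linear term is $\nabla\bullet B$.

To find its quadratic term in $A$, let $SV+VS=A$. The function is constant along the pairs $(e^{tS}Ve^{tS},e^{-tS}Ve^{-tS})$. Their coordinates are $tA+O(t^3)$ and $\frac{t^2}2(SA+AS)+O(t^4)$ as $t\to0$. The quadratic term is therefore
$$-\tfrac12\nabla\bullet(SA+AS)=-\sum h_{ij}A_{ij}^2\le H(A).$$

For the remaining terms, expand the inverses in Neumann series. In degree $k\ge2$ we obtain at most $2^k\binom{2q+k-1}{k}\le(4q)^k$ terms of the form
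$$\pm\tfrac1q\operatorname{Tr}\big(V^{-m_1}Z_1^\flat\cdots V^{-m_k}Z_k^\flat\big),\qquad Z_j\in\{A,B\},\quad m_j\ge0,\quad \sum m_j=2q.$$
Write the trace entrywise and use $\prod_jv_{i_j}^{-m_j}\le\sum_jv_{i_j}^{-2q}$. With cyclic indices, the absolute value of the trace is at most
$$(5/q)^{k-2}\sum_{j=1}^k|Z_{j-1}|_*|Z_j|_*\prod_{l\ne j-1,j}q\|Z_l\|. \tag{8}$$
We need only consider words with an even number of letters $A$, other than $AA$. There are three cases for a summand.

- If the selected pair is $BB$, the summand is at most $40^{2-k}|B|_*^2$.
- If it is $AB$ or $BA$, another letter is $A$. We then use $a|A|_*|B|_*\le|B|_*^2+a^2|A|_*^2$.
- If it is $AA$, the other letters include one $B$ or two $A$'s.

In every case, the summand is at most $40^{4-k}\big(|B|_*^2+(b+a^2)|A|_*^2\big)$. Summation over all words and degrees leaves a factor $O(q\sum_kk2^{-k})=O(q)$. Thus
$$\Psi(V_+)\le\Psi(V)+\nabla\bullet B+H(A)+O\Big(qN(B)^2+\big(q^2\|B\|+q^3\|A\|^2\big)N(A)^2\Big).$$
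Here $H(A)+qN(B)^2\le\sigma$. By (4) and (7), the last product is at most $2q^3\eta^2(3\eta^2+2\sigma)\le10\sigma$. ∎

We now fix $M=4(C_1+1)$.

**Lemma 5.** *Condition (b) holds if $c$ is sufficiently small in terms of $M$.*

*Proof.* Since $\psi''\ge2$ and $\psi(1)=\psi'(1)=0$, we have $\|\nabla\|^2\ge4\Psi(V)\ge\tau$. Put
$$\rho=\frac{\eta}{4K},\qquad R=-\frac{\rho\nabla}{\|\nabla\|},\qquad \gamma=\rho\|\nabla\|.$$
By (4), $\gamma\ge\sigma/(4c^3)$. By (6), $1+v_i^{-2q-2}\le6+\frac52\|\nabla\|\le9\|\nabla\|$. Hence
$$qN(R)^2\le9q\rho\gamma=O(c\gamma).$$

Apply Lemma 3 with $m_{ij}=-M\operatorname{sgn}(h_{ij})/(v_i+v_j)$, which is allowed if $Mc\le1/10$. Writing $H=H(A)$, we obtain
$$\nabla\bullet(SA+AS)=-2MH.$$
Also $\|S\|\le\frac52M\|A\|$ and $\|VS\|\le M\|A\|$. Equation (5) then gives $\|C\|=O(M\eta\|A\|)$.

Put $\widehat S=V^{-1/2}SV^{1/2}$. Then $|\widehat S_{ij}|\le M|A^\flat_{ij}|$, so $\|\widehat S\|\le5M\eta$ and $\|V^{-q}\widehat S\|\le M|A|_*$. Equation (5) becomes
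$$C^\flat=\widehat SA^\flat+A^\flat\widehat S^T-\widehat SC^\flat\widehat S^T.$$
It follows that $N(C)=O(M\eta N(A))$. Furthermore,
$$|\nabla\bullet SCS|\le2\|VS\|\|C\|\|S\|+2\|V^{-q}\widehat S\|^2\|C^\flat\|=O\big(M^3\eta^2N(A)^2\big).$$
By (4) and (7), $q^3\eta^2N(A)^2\le3\sigma+2c^2H=O(c)(\gamma+H)$. Since $B=R+C$, these estimates give
$$E(A,B)\le H+O(M^2c)(\gamma+H),\qquad -\nabla\bullet B\ge\gamma+2MH-O(M^3c)(\gamma+H).$$
For small $c$, both error terms are at most $(\gamma+H)/M$, and $\gamma\ge M\sigma$. ∎

### 3.3. Updating the barrier parameter

**Lemma 6.** *Condition (c) holds.*

*Proof.* Let $f(u)=\psi(\sqrt u)$. Its derivative $f'(u)=1-u^{-q-1}$ is increasing and concave. For $u\ge1$, concavity gives $(u-1)f'(u)\le2f(u)$, and $f''\le2q$ gives $f'(u)^2\le4qf(u)$. As $f'\le0$ on $(0,1]$,
$$uf'(u)\le2f(u)+2\sqrt{qf(u)}\qquad\text{for all }u>0.$$
If (c) failed, then $\Psi(V/\sqrt{1-\theta'})=\tau$ for some $0<\theta'<\theta$. Put $u_i=v_i^2/(1-\theta')$. Convexity would give
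$$\sigma\le\tau-\Psi(V)\le\theta'\sum_iu_if'(u_i)\le\theta'\big(2\tau+2\sqrt{qn\tau}\big)<\sigma,$$
a contradiction. ∎

### 3.4. Iteration bound

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $L$ be spectral $P_*(\kappa)$ for a given $\kappa\ge0$. Let $(X^0,Y^0)$ be strictly feasible with $\delta(X^0,Y^0;\mu_0)\le2/\sqrt{10}$, and let $0<\varepsilon\le n\mu_0$. Then Algorithm 2.3, with its defaults, finds an $\varepsilon$-solution in*
$$O\Big(\big(\sqrt{n(1+\kappa)}+n^{1/3}(1+\kappa)^{2/3}\big)\log^2(2+\min\{n,\kappa\})\,\log\frac{18n\mu_0}\varepsilon\Big)$$
*iterations.*

*Proof.* At the starting point, the numbers $u_i=v_i^2$ satisfy $\sum(u_i+u_i^{-1}-2)\le8/5$. In particular, $u_i\ge1/4$. On $[1/4,\infty)$, the function $f''$ is at most $\frac{q+1}{2}4^{q-1}$ times the second derivative of $u+u^{-1}-2$. Both functions vanish to first order at $u=1$, so
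$$\Psi(V)\le\tfrac15(q+1)4^q\le16^q/q^3=\tau.$$

Choose $c$ so that Lemmas 4 and 5 apply and $M\sigma\le2\tau$. By Lemmas 2 and 6, all iterates are strictly feasible and have $\Psi\le\tau$. By (6), the algorithm stops within $\lceil\theta^{-1}\log(18n\mu_0/\varepsilon)\rceil$ iterations. Finally, (4) gives
$$\theta^{-1}\le\frac{10\sqrt{qn\tau}}\sigma\le\frac{40q^2}{c^4}\sqrt n\,K\Big(\frac K\zeta\Big)^{1/3}=\frac{40q^2}{c^4}\max\{\sqrt nK,\ n^{1/3}K^{4/3}\}.\qquad∎$$

For $\kappa=0$ and $\mu_0=1/2$, these are the hypotheses and the order of [1, Theorem 1].

## 4. Large handicaps

The exponent $2/3$ comes from a fourth-order error in directions with $h_{ij}\approx0$, where tilting gains nothing. We now use a proximity function that is almost flat in the directions this error affects.

### 4.1. A second proximity function

In this section $\kappa\ge n^4$, so $K\ge2n^2$. With a new small absolute constant $c$, put
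$$\tau=8nK,\qquad \beta=4n\log(2\tau),\qquad \eta=\frac c{\sqrt\beta},\qquad \sigma=c^2,\qquad \theta=\frac\sigma{3\tau\log(2\tau)}.$$

Bold letters denote symmetric operators on $\mathbb R^{n\times n}$. Let $\mathcal T$ be the adjoint of the map $P\mapsto P\otimes I+I\otimes P$, defined on symmetric matrices. Then $\|\mathcal T\mathbf Z\|\le2\sqrt n\|\mathbf Z\|$. We use two preimages under $\mathcal T$.

1. For symmetric $S,T$, let $S\odot T$ be the operator $Z\mapsto\frac12\big((T\bullet Z)S+(S\bullet Z)T\big)$. Then $\mathcal T(S\odot T)=ST+TS$.
2. For $R=\operatorname{Diag}(r)$, let $\bar r$ be the mean of the $r_i$. Let $\mathbf R$ be the diagonal operator with entries $(r_i+r_j-\bar r)/(2n)$. Then $\mathcal T\mathbf R=R$ and $\|\mathbf R\|^2\le\|R\|^2/(2n)$.

Define
$$\Psi(V)=\min\{\operatorname{Tr}\cosh\mathbf Z:\ \mathcal T\mathbf Z=\beta(V-I)\}. \tag{9}$$
This function is finite, convex and orthogonally invariant. Hyperbolic-cosine potentials are familiar from robust IPMs [3]; here the potential is applied to a lifted variable.

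For diagonal $V$, let $p\in\mathbb R^n$ solve
$$2\sum_j\operatorname{arsinh}(p_i+p_j)=\beta(v_i-1),\qquad i=1,\dots,n. \tag{10}$$
These are the optimality conditions of a strictly convex coercive function, so $p$ exists and is unique. Put
$$P=\operatorname{Diag}(p),\qquad z_{ij}=\operatorname{arsinh}(p_i+p_j),\qquad w_{ij}=\cosh z_{ij}=\sqrt{1+(p_i+p_j)^2}.$$
The diagonal operator $\mathbf Z$ with entries $z_{ij}$ is feasible in (9). It satisfies the Lagrange condition $\sinh\mathbf Z=P\otimes I+I\otimes P$. Hence $\Psi(V)=\sum w_{ij}$, and $\nabla=\beta P$ is a subgradient. If $\Psi(V)\le\tau$, then $|z_{ij}|\le\log(2\tau)$, and (10) gives
$$\tfrac12\le v_i\le\tfrac32. \tag{11}$$

Let $\mathbf W=\cosh\mathbf Z$, and define
$$|Z|^2=\sum w_{ij}Z_{ij}^2,\qquad |Z|_-^2=\sum|p_i-p_j|Z_{ij}^2,$$
$$J(B)=|B|_-^2+\min\{\operatorname{Tr}(\mathbf W\mathbf B^2):\mathcal T\mathbf B=\beta B\},\qquad E(A,B)=\beta|A|^2+J(B).$$
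The inner minimum is a weighted least-squares problem, so $E$ is a positive definite quadratic form.

We have $w_{ik}\le w_{ij}+|p_j-p_k|$ and $|p_i-p_k|\le w_{ij}+w_{jk}$. Taking square roots and multiplying matrices of absolute values gives
$$|ST|\le|S|\|T\|+\|S\||T|_-,\qquad |ST|_-\le|S|\|T\|+\|S\||T|, \tag{12}$$
$$|STU|\le|S|\|T\|\|U\|+\|S\||T|\|U\|+\|S\|\|T\||U|. \tag{13}$$
Also $\|\mathbf W^{1/2}(S\odot T)\|\le|S|\|T\|+\|S\||T|$. Therefore
$$J(ST+TS)=O\Big(\beta^2\big(|S|\|T\|+\|S\||T|\big)^2\Big). \tag{14}$$

### 4.2. Analysis of an iteration

**Lemma 7.** *For all sufficiently small $c$, condition (a) holds with an absolute constant $C_1$.*

*Proof.* Let $E(A,B)\le\sigma$, and let $\mathbf B$ attain the minimum in $J(B)$. Then
$$\|A\|\le|A|\le\eta,\qquad |B|_-\le c,\qquad \|\mathbf B\|\le c,\qquad \|B\|\le2\sqrt n\,c/\beta\le c.$$
By (11), the step is strictly feasible and $V+B\succeq I/4$.

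The NT scaling of the new pair gives a symmetric $T$ with $V+B\pm A=e^{\pm T}V'e^{\pm T}$, where $V'$ is orthogonally similar to $V_+$. In an eigenbasis of $T$, with eigenvalues $t_i$,
$$(V+B)_{ij}=\cosh(t_i+t_j)V'_{ij},\qquad A_{ij}=\sinh(t_i+t_j)V'_{ij}.$$
Put $U=\tanh T$ and $S=\tanh(T/2)$, and define $\widetilde A$ by $\widetilde A+S\widetilde AS=A$. The addition formula for $\tanh$ yields
$$U(V+B)+(V+B)U=A+UAU,\qquad 2S=U+SUS,$$
$$V'=V+B-S\widetilde A-\widetilde AS.$$
The spectral norm of $U$ is below one, so the first identity gives $\|U\|\le4\eta$. Hence $\|S\|\le4\eta$ and $\|\widetilde A\|\le2\eta$.

Return to the basis in which $V$ is diagonal. Since $v_i+v_j\ge1$, inequalities (12) and (13) give
$$|U|\le|UV+VU|\le|A|+2|U|\|U\|\|A\|+\|U\|^2|A|+2|U|\|B\|+2\|U\||B|_-.$$
For small $c$, the terms containing $|U|$ on the right can be absorbed, so $|U|=O(\eta)$. Applying (13) in the same way to $2S=U+SUS$ and $\widetilde A=A-S\widetilde AS$ gives $|S|,|\widetilde A|=O(\eta)$.

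Put $\mathbf D=\mathbf B-\beta S\odot\widetilde A$. Then $\mathbf Z+\mathbf D$ is feasible in (9) for $V'$, and $\|\mathbf D\|\le c+8c^2\le1$. We use the Golden–Thompson inequality $\operatorname{Tr}e^{\mathbf Z+\mathbf D}\le\operatorname{Tr}(e^{\mathbf Z}e^{\mathbf D})$ [2], and $e^x\le1+x+x^2$ on $[-1,1]$. Applied with both signs, they give
$$\Psi(V_+)\le\Psi(V)+\operatorname{Tr}(\mathbf D\sinh\mathbf Z)+\operatorname{Tr}(\mathbf W\mathbf D^2).$$
The middle term is at most $\nabla\bullet B+\beta|S||\widetilde A|=\nabla\bullet B+O(\sigma)$. The last term is at most $2\sigma+O(\beta^2\eta^4)=O(\sigma)$. ∎

Again we fix $M=4(C_1+1)$.

**Lemma 8.** *Conditions (b) and (c) hold if $c$ is sufficiently small in terms of $M$.*

*Proof.* For (b), the inequalities $\tau/2\le\Psi(V)\le n^2+2n^{3/2}\|P\|$ give $\|P\|\ge K/\sqrt n\ge1$. Put
$$\rho=\frac\eta{4K},\qquad R=-\frac{\rho P}{\|P\|},\qquad \gamma=\beta\rho\|P\|\ge\frac\sigma{4c}.$$
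Use the diagonal preimage of $R$, together with $w_{ij}\le3\|P\|$ and $|R|_-=0$. This gives
$$J(R)\le\frac{3\beta\rho}{2n}\gamma=O(c\gamma).$$

Apply Lemma 3 with $m_{ij}=-M\operatorname{sgn}(p_i+p_j)$, and put $H=\beta\sum|p_i+p_j|A_{ij}^2$. Then
$$\beta|A|^2\le H+\sigma,\qquad |S|\le M|A|,\qquad \|S\|\le M\eta.$$
Define $\widetilde A$ by $\widetilde A+S\widetilde AS=A$. The maps $Z\mapsto SZS$ and $Z\mapsto SZ+ZS$ commute, so (5) gives $C=S\widetilde A+\widetilde AS$. For small $c$, (13) gives
$$\|\widetilde A\|\le2\eta,\qquad |\widetilde A|\le2|A|,\qquad |S\widetilde AS|\le6M^2\eta^2|A|.$$
By (14), $J(C)=O(M^2c^2)(H+\sigma)$. Moreover,
$$\nabla\bullet C\le-MH+\beta|S||S\widetilde AS|\le-MH+6M^3\eta^2(H+\sigma).$$
Since $B=R+C$ and $\sigma\le4c\gamma$, we conclude that
$$E(A,B)\le H+O(M^2c)(\gamma+H),\qquad -\nabla\bullet B\ge\gamma+MH-O(M^3c)(\gamma+H).$$
This proves (b) for small $c$.

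For (c), observe that every point with $\Psi\le\tau$ satisfies
$$\nabla\bullet V=\beta\operatorname{Tr}P+\sum(p_i+p_j)z_{ij}\le\frac{\beta\tau}{2n}+\tau\log(2\tau)=3\tau\log(2\tau).$$
If (c) failed, then $\Psi(V/\sqrt{1-\theta'})=\tau$ for some $0<\theta'<\theta$. The subgradient inequality at that point would give $\tau-\Psi(V)\le3\theta'\tau\log(2\tau)<\sigma$, a contradiction. ∎

### 4.3. Iteration bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $L$ be spectral $P_*(\kappa)$ for a given $\kappa\ge n^4$. Let $(X^0,Y^0)$ be strictly feasible with $\delta(X^0,Y^0;\mu_0)\le1/36$, and let $0<\varepsilon\le n\mu_0$. Run Algorithm 2.3 with the choices of this section, solving (10) exactly at each iteration. Then it finds an $\varepsilon$-solution in*
$$O\Big(n\sqrt\kappa\,\log(2\kappa)\,\log\frac{18n\mu_0}{\varepsilon}\Big)$$
*iterations.*

*Proof.* Initially $|v_i-1|\le2\delta\le1/18$. The diagonal preimage of $\beta(V-I)$ then has entries of absolute value at most $\frac13\log(2\tau)$. Since $\tau\ge16n^3$,
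$$\Psi(V)\le n^2(2\tau)^{1/3}\le\tau.$$
For small $c$, Lemmas 2, 7 and 8 keep all iterates strictly feasible with $\Psi\le\tau$. By (11), $X\bullet Y\le\frac94n\mu$ throughout. Finally, $\theta^{-1}=O(nK\log(2nK))=O(n\sqrt\kappa\log(2\kappa))$ once $c$ is fixed. ∎

System (10) does not involve $L$, so each iteration still solves only one linear system containing the problem data.

## 5. The scope of the hypothesis

We first show that stable uniqueness of solutions implies a finite handicap. Let $d(L)$ be the distance, in the operator norm $\|\cdot\|_{\rm op}$, from $L$ to the set of linear maps for which (1) has two distinct solutions for some $Q$.

**Proposition 1.** *If $d(L)>0$, then $L$ is spectral $P_*(\kappa)$ with $\kappa=5\|L\|_{\rm op}^2/d(L)^2$.*

*Proof.* Normalize $\|L\|_{\rm op}=1$. Then $d=d(L)\le1$, because the zero map has many solutions for $Q=0$. Take $\|X\|=1$ and $G\in\mathcal G$, and let $F=U+W$ as in Lemma 1. By the polar decomposition and an orthogonal change of basis, we may assume $G=\operatorname{Diag}(g)\succ0$.

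Split $F=F_1+F_2$, where $F_1$ contains the entries with $g_ig_j\le1$. Put $e_k=\|F_k\|$ and $Z=U-F_1=F_2-W$. Then
$$X'=GZG,\qquad Y'=-G^{-1}ZG^{-1}$$
satisfy $\|X'-X\|\le e_1$ and $\|Y'-L(X)\|\le e_2$.

Suppose $e_1<1$. Then $Z\ne0$, and a rank-one change of $L$, of norm at most $(e_1+e_2)/(1-e_1)$, gives a map $L'$ with $L'(X')=Y'$. Split $Z=Z_+-Z_-$ into its positive and negative parts. The pairs
$$(GZ_+G,\ G^{-1}Z_-G^{-1}),\qquad (GZ_-G,\ G^{-1}Z_+G^{-1})$$
are complementary and differ by $(X',Y')$. They therefore solve (1) for $L'$ and the same $Q$.

Hence $d\le2e_1+e_2\le\sqrt5\|F\|$, and this is also true if $e_1\ge1$. Lemma 1 gives $\nu(X)\ge d^2/5$, while $X\bullet L(X)\ge-1$. ∎

Next, the class contains every map for which some positive threshold guarantees feasibility of the full NT step of [1].

**Proposition 2.** *Suppose that $L$ is not spectral $P_*(\kappa)$ for any $\kappa$. For every $\delta_0>0$ there are $Q$ and a strictly feasible pair with $\delta(X,Y;1)\le\delta_0$ at which the NT system $D_X+D_Y=V^{-1}-V$ has a solution whose full step is infeasible.*

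*Proof.* By Lemma 1, we can choose $G$ and $\Delta X$ with
$$\|D_X-D_Y\|=3\sqrt n,\qquad \|D_X+D_Y\|\le\min\{1,2\delta_0\}.$$
Let $V\succ0$ solve $V^{-1}-V=D_X+D_Y$. Put $X=GVG^T$, $Y=G^{-T}VG^{-1}$ and $Q=Y-L(X)$. If $V+D_X$ and $V+D_Y$ were both positive semidefinite, their inner product would be nonnegative. This would give
$$3\sqrt n\le\|2V+D_X+D_Y\|=\|V+V^{-1}\|\le\sqrt{5n},$$
which is false. ∎

**Example.** For a single block, a unit vector $u$ and $t>0$, let
$$L(X)=X+t\operatorname{Tr}(X)\,uu^T.$$
At $X=I/\sqrt n-uu^T$ we have $X\bullet L(X)=(1-n^{-1/2})\big(2-t(\sqrt n-1)\big)$. So for $t(\sqrt n-1)>2$, the map is neither monotone nor Cartesian $P_*(\kappa)$ for any $\kappa$.

To bound its spectral handicap, take any $X$. Use $G=\operatorname{Diag}(g)$ and $F=U+W$ as above, with $u$ expressed in the new basis. Put $s=\operatorname{Tr}X$. The diagonal entries of $F$ give
$$s\Big(1+t\sum_i\frac{g_i^4u_i^2}{1+g_i^4}\Big)=\sum_i\frac{g_i^2F_{ii}}{1+g_i^4}.$$
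Thus $|s|\le\frac12\sqrt n\|F\|$, and
$$X\bullet L(X)\ge-t^2s^2/4\ge-nt^2\|F\|^2/16.$$
By Lemma 1, $L$ is spectral $P_*(nt^2/16)$. For fixed $t$, Theorem 1 gives $O(n\log^2(2n)\log(18n\mu_0/\varepsilon))$ iterations, with a constant depending on $t$.

## 6. Conclusion and future work

Given a bound on the handicap and a well-centered, strictly feasible start, the complexity result of [1] extends to all spectral $P_*(\kappa)$ maps. Up to logarithmic factors, the dependence on $n$ and $\kappa$ is $\sqrt{n(1+\kappa)}$ for $\kappa\le n$. With the additional requirements of Theorem 2, it is at most $n\sqrt{1+\kappa}$ for all $\kappa$.

The results are theoretical: we have not optimized the constants or run numerical experiments. We leave open whether the factor $\sqrt{n(1+\kappa)}$ is attainable for semidefinite problems when $\kappa>n$.

## References

[1] Achache, M. and Tabchouche, N. (2018). A full Nesterov-Todd step primal-dual path-following interior-point algorithm for semidefinite linear complementarity problems. *Croatian Operational Research Review*, 9. doi:10.17535/crorr.2018.0004.

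[2] Bhatia, R. (1997). *Matrix Analysis*. Springer.

[3] Cohen, M. B., Lee, Y. T. and Song, Z. (2019). Solving linear programs in the current matrix multiplication time. *Proceedings of STOC 2019*.

[4] Gowda, M. S. and Song, Y. (2000). On semidefinite linear complementarity problems. *Mathematical Programming*, 88, 575–587.

[5] Gowda, M. S., Song, Y. and Ravindran, G. (2003). On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems. *Linear Algebra and its Applications*, 370, 355–368.

[6] Kempf, G. and Ness, L. (1979). The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732. Springer.

[7] Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991). *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538. Springer.

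[8] Kojima, M., Shindoh, S. and Hara, S. (1997). Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM Journal on Optimization*, 7, 86–125.

[9] Luo, Z. Y. and Xiu, N. H. (2009). Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. *Science in China Series A*, 52.

[10] Ma, H., Végh, L. A. and Vladu, A. (2026). Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

[11] Nesterov, Y. E. and Todd, M. J. (1997). Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22, 1–42.

[12] Peng, J., Roos, C. and Terlaky, T. (2002). *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*. Princeton University Press.

[13] Wang, G. Q. and Lesaja, G. (2013). Full Nesterov–Todd step feasible interior-point method for the Cartesian $P_*(\kappa)$-SCLCP. *Optimization Methods and Software*, 28.
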